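# How to Price Shared Optimizations Online with Dominant Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cloud provider must decide when to build an optimization, such as an index, and how to charge users who come and go. The mechanism of Upadhyaya, Balazinska and Suciu recovers the cost. However, it is truthful only for users who assume the worst about the future, and it has no utility guarantee.

We give randomized mechanisms that always recover the cost and remain truthful for users who know all future bids. Each user bids once, under one identity, and may misreport her values or delay her arrival. For additive optimizations, we compare against a planner who serves everybody as soon as a single price would raise β times the cost. Under truthfulness in expectation, a constant fraction of this planner's utility is achievable if and only if β > 1. As β grows, the optimal fraction tends to 1/2. Under universal truthfulness it tends to √2 − 1. Deterministic truthful mechanisms guarantee no constant fraction for any β.

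For substitutable optimizations we also obtain universal truthfulness and cost recovery, with a constant ratio against a weaker benchmark.

## 1. INTRODUCTION

An index or a materialized view is built once and then benefits many users, each of whom would like the others to pay for it. Upadhyaya, Balazinska and Suciu [15] formulated this as an online cost-sharing problem. Their main result is that their mechanism Add^On is cost-recovering and truthful in the *model-free* sense: honesty maximizes a user's worst-case utility over all possible future bids.

This leaves two gaps. A user who expects further arrivals can profit from lying, as their Example 4 shows. In addition, their evidence on total utility is experimental. The first gap alone is easy to close, by charging every user the full cost, but then nothing is shared.

We close both gaps together. Our benchmark OPT_β, defined in Section 3, is the total utility of serving every user from the slot in which Add^On would build if the cost were β times larger. We call β the *margin*. Let ρ_E(β), ρ_U(β) and ρ_D(β) be the best fractions of OPT_β that can be guaranteed, for all numbers of users and slots, by mechanisms that are respectively truthful in expectation, universally truthful, and deterministic and truthful.

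**THEOREM 1.** *Consider one optimization, and users who bid once, under one identity, no earlier than they arrive. Require that payments are always nonnegative, never exceed the declared value received, and cover the cost. Then:*

*(a) ρ_E(β) ≤ (β−1)/(2β−1) for all β ≥ 1, and ρ_E(β) > 0 for all β > 1. As β → ∞, ρ_E(β) ≥ 1/2 − O(log β/β).*

*(b) ρ_U(β) ≤ √2 − 1 for all β ≥ 1. As β → ∞, ρ_U(β) ≥ √2 − 1 − O(log β/β).*

*(c) ρ_D(β) = 0 for all β ≥ 1.*

These mechanisms need no prior and no bound on the number of users. Running them separately for each optimization handles additive optimizations, against the sum of the benchmarks.

We first show how a small random sample of users can fund an optimization online (Section 4). Second, we construct the mechanisms of Theorem 1 (Section 5). Third, we treat substitutable optimizations (Section 6). Finally, we prove the impossibility results (Section 7).

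## 2. MOTIVATING EXAMPLES

In each slot, Add^On finds the largest group whose members can split the cost evenly out of their remaining values. Previously served users stay in the group, and each user pays the share in force when she leaves. Let the cost be 1.

**EXAMPLE 1.** *Alice has value 2 in slot 1. Bob arrives in slot 2 with value 2. Alice pays 1 if she is honest, but only 1/2 if she claims to leave in slot 2. This lie costs her nothing when Bob does not appear.*

**EXAMPLE 2.** *Alice has value β+1 in slot 1 and funds the optimization. Then m−1 users arrive, one per slot, each with value 1/3 for that slot. Add^On asks each of them for 1/2 and serves none. Its total utility is β, whereas OPT_β = β + (m−1)/3.*

Thus Add^On guarantees no constant fraction of OPT_β at any margin. A good mechanism must serve some latecomers almost for free, without making it attractive to come late.

## 3. A MECHANISM DESIGN PROBLEM

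There are m potential users, slots 1, …, z, and one optimization, whose cost we scale to 1. Once built, it remains available.

**Values to Users.** User i arrives in slot s_i and gains v_i(t) ≥ 0 if she is served in slot t. Her values are zero outside her stay. She bids once, in any slot s′_i ≥ s_i, and declares arbitrary values for slots s′_i onward. Her utility is the value she receives minus her payment. The *total utility* is the value received by all users minus the cost incurred.

**Mechanisms.** Decisions in slot t depend only on random coins and the bids received by t. A mechanism is *admissible* if, for all bids and coins:

- each payment lies between zero and the user's declared value for her service;
- the payments cover the cost incurred.

The total utility of an admissible mechanism is at least the sum of the users' utilities. All our guarantees hold for this smaller sum.

**Truthfulness.** A deterministic mechanism is *truthful* if bidding one's true values on arrival is optimal for all fixed bids of the others, including future bids. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins. It is *truthful in expectation* if honesty maximizes utility in expectation over the coins alone, which are hidden from bidders.

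**Benchmark.** The *residual value* of user i is r_i(t) = Σ_{τ≥t} v_i(τ), with r_i(∞) = 0. She is *p-ready* in slot t if s_i ≤ t and r_i(t) ≥ p. Mechanisms evaluate these notions on the bids.

**DEFINITION 1.** *For β ≥ 1, let t_β be the first slot in which, for some p > 0, at least β/p users are p-ready. Put*

$$V=\sum_i r_i(t_\beta),\qquad \mathrm{OPT}_\beta=V-1,$$

*where the sum includes users who arrive after t_β. If there is no such slot, put OPT_β = 0. A mechanism is ρ-competitive at margin β if its expected total utility is at least ρ·OPT_β on every instance.*

In the utility proofs we may assume that t_β exists, and then V ≥ β.

Add^On builds exactly in slot t_1, so its utility is at most OPT_1. Some restriction on the planner is unavoidable. No admissible mechanism can build before the residual values of the users who have arrived total 1, because nobody else may come. If users of value 1/2 arrive one per slot and leave at once, nothing can ever be built.

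Conversely, if these residual values total β(1 + 1/2 + … + 1/m) in slot t, then t_β ≤ t. Otherwise the k-th largest would be below β/k for every k. Our guarantees therefore also hold against a planner who needs only the total announced demand to reach this level.

## 4. A MECHANISM FOR RAISING THE COST

### 4.1 Background: Quorum Sales

We use a fixed-price form of the provision-point idea [1]. A *quorum sale* has a price p, a quorum n, an opening slot (slot 1 unless stated), and a set of eligible users. It *closes* in the first slot T, from its opening onward, in which at least n eligible users are p-ready. If there is no such slot, T = ∞. Every eligible user with r_i(T) ≥ p then *buys*, including those who arrive later. She pays p and is served from slot max(s_i, T) onward.

**LEMMA 1.** *Fix the other users' bids and a nonnegative, nonincreasing function ψ. Honesty maximizes ψ(T) times user i's utility from the sale.*

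**PROOF.** Let σ be the slot in which the sale would close if i were p-ready in every slot from s_i onward. Every bid gives T ≥ σ, so the product is at most ψ(σ)·max(0, r_i(σ) − p). If r_i(σ) ≥ p, honesty gives T = σ and attains this bound. Otherwise an honest user does not buy, which also attains it. □

### 4.2 The Pool

Fix 0 < ε ≤ 1/8 and put θ = 8 ln(2/ε). As in random sampling auctions [9], one group of users sets the price for another.

> **Mechanism 1: Pool.**
>
> 1. Make each user independently a *scout* with probability ε, a *backer* with probability ε, and *regular* otherwise. Scouts are never served or charged.
> 2. Wait for the first slot in which, for some k ∈ {1, 2, 4, …}, at least θk scouts are (1/k)-ready. Fix the largest such k.
> 3. In that slot, open a quorum sale among the backers, with price 1/k and quorum k. Build the optimization when it closes, in slot T.

The pool raises at least 1 if it closes. Scouts are indifferent between all bids, and Lemma 1 makes honesty optimal for backers. Regular users cannot influence the pool.

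Over a long horizon, some small group may consist entirely of scouts and fix a price too early. A union bound over slots would not give a constant margin. We instead examine, for each price, only the *last* slot in which it could have been fixed.

**LEMMA 2.** *Suppose that at least 2θk/ε users are (1/k)-ready in slot t, for some k ∈ {1, 2, 4, …}. Then Pr[T ≤ t] ≥ 1 − 2ε.*

**PROOF.** The expected number of scouts among these users is at least 2θk. By the Chernoff bound, there are fewer than θk with probability at most e^{−θ/4} ≤ ε. Outside this event, some price is fixed by slot t.

Now condition on the set S of scouts and backers, but not on its division into the two roles. For each power of two h, let τ_h be the last slot up to t in which at least θh members of S are (1/h)-ready, if there is one. This slot depends only on S.

Each of those members is independently a backer with probability 1/2. Since θ ≥ 4, Hoeffding's inequality shows that fewer than h of them are backers with probability at most e^{−θh/8} = (ε/2)^h. These probabilities sum to at most ε.

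Suppose that none of these failures occurs, and that the price 1/h is fixed in slot t₀ ≤ t. Then τ_h exists and t₀ ≤ τ_h. At least h backers are (1/h)-ready in slot τ_h, so T ≤ τ_h ≤ t. □

## 5. MECHANISMS FOR DYNAMIC COLLABORATIONS

Our first two mechanisms run the pool and differ only in how they treat regular users. Each divides a regular user's potential service into two parts. The first is sold at a price that never falls, so that she can fund the optimization alone. The second becomes free when others have secured the funding.

### 5.1 Add^Swap Mechanism

Here the two parts are the two sides of a coin. Call a regular user *large* if her declared values total at least 1. The *leader* is the first large user to bid, with ties broken by index.

> **Mechanism 2: Add^Swap.** Run the pool and toss one fair coin. Each regular user is made a *payer* or a *rider*.
>
> - On heads, the leader is a payer and all other regular users are riders. On tails, the leader is a rider and all others are payers.
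> - A payer who is large pays 1 and is served from her bid onward. We build at that time, if necessary. Other payers receive nothing.
> - A rider is served for free once the pool has closed or a large user other than herself has bid.

### 5.2 Add^Split Mechanism

For universal truthfulness we divide the slots instead. Put a = √2 − 1, so that (1−a)(1+a)/2 = a.

> **Mechanism 3: Add^Split.** Run the pool. Give each regular user i an independent uniform priority and a set X_i that contains each slot independently with probability a.
>
> 1. If her declared value for X_i is at least 1, she *subscribes*: she pays 1 and is served in X_i.
> 2. She is a *guarantor* if she subscribes or declares at least 1 for some single slot.
> 3. Build as soon as the pool closes or a guarantor bids.
> 4. Offer her each slot t ∉ X_i separately. Its price is 0 if, by slot t, the pool has closed, another user has subscribed, or a guarantor of higher priority has bid. Otherwise its price is 1. She takes the slot if her declared value is at least its price.

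### 5.3 Properties

*Truthful.*

**PROPOSITION 1.** *Add^Swap is truthful in expectation, and Add^Split is universally truthful.*

**PROOF.** Only regular users remain to be checked.

In Add^Swap, a regular user is a payer with probability 1/2 whatever she bids. As a payer, she faces a fixed price for all slots from her bid onward. As a rider, she is served for free from a time determined by the others, or from her bid if that is later. Neither treatment depends on which side of the coin produced it, and honesty is optimal under both.

In Add^Split, fix the coins. The price of X_i and the prices of the other slots do not depend on her bid. An honest user receives her best selection at these prices, and a delay only removes slots. □

*Cost-recovering.*

**PROPOSITION 2.** *Both mechanisms are admissible, and they serve users only once the optimization is built.*

**PROOF.** Nobody pays more than her declared value, and the pool covers the cost if it closes.

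In Add^Swap, any other decision to build comes with a payment of 1. Suppose a rider is served because another large user has bid. On heads, the leader has then bid and paid. On tails, the rider is the leader, so the other large user is a payer and has paid.

In Add^Split, any service implies that the pool has closed or a guarantor has bid. If the pool closes or somebody subscribes, the cost is covered. Otherwise, if we build, consider the guarantor of highest priority. She declares at least 1 for some slot outside her set X_i. Its price is 1, and she pays it. □

*Competitive.*

**PROPOSITION 3.** *If β ≥ 170 ln(2/ε)/ε, then Add^Swap is (1/2 − 3ε)-competitive and Add^Split is (√2 − 1 − 3ε)-competitive at margin β.*

**PROOF.** Let ρ = 1/2 for Add^Swap and ρ = a for Add^Split. We show that the users' expected utilities sum to at least

$$(1-2\varepsilon)^2\rho V-1. \tag{1}$$

This is at least (ρ − 3ε)V, because ρ ≤ 1/2 and V ≥ β ≥ 1/ε. Every purchase gives nonnegative utility, so we may ignore any of them.

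*Case 1: no user is 10-ready in slot t_β.* The price p in Definition 1 is then below 10. Let k be the least element of {1, 2, 4, …} with 1/k ≤ p. Then pk < 10, so the number of (1/k)-ready users is at least

$$\beta/p\ \ge\ \beta k/10\ \ge\ 2\theta k/\varepsilon+1.$$

Fix a user i and apply Lemma 2 to the other users. With probability at least (1−2ε)², she is regular and the pool closes by t_β. Given this, each of her slots from t_β onward is free with probability 1/2 in Add^Swap, and with probability 1−a ≥ a in Add^Split. Summing over users gives (1).

*Case 2: some user h is 10-ready in slot t_β.* If h is regular, her expected utility is at least ρ·r_h(t_β) − 1, from being a payer or from her option to subscribe. For i ≠ h, condition on both i and h being regular, which has probability (1−2ε)². To obtain (1), it suffices to show that each of i's slots from t_β onward is then free with probability at least ρ.

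In Add^Swap this holds because h is large and i is a rider with probability 1/2.

For Add^Split, let E be the event that h subscribes or is a guarantor of higher priority than i. We claim that Pr[E] ≥ (1+a)/2.

- Suppose h has value at least 1 for some slot. She is always a guarantor, and she subscribes if that slot lies in X_h. Hence Pr[E] ≥ a + (1−a)/2.
- Otherwise, let r ≥ 10 be her total value. Her value for X_h has mean ar ≥ 1 + 0.3r and variance at most r/4. By Chebyshev's inequality, she fails to subscribe with probability at most 1/(0.36r) < 0.28 < (1−a)/2.

Since X_i is independent of E, the slot is free with probability at least (1−a)(1+a)/2 = a. □

### 5.4 Small Margins

The pool needs a large constant margin. When β is close to 1, almost every ready user must pay, so few can be spared as scouts. We therefore simulate many sales and select one at random. One bid changes the selection probabilities only slightly, as in differential privacy [11], and we cancel that small influence exactly.

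Fix 0 < ε ≤ 1/15 and put P = {ε³(1+ε)^{−l} : l = 0, 1, …}. The elements of P sum to at most ε.

A *contract* c is a simulated quorum sale among all users, with price p_c ∈ P and integer quorum n_c ≥ (1+5ε)/p_c. Let T_c be its closing slot, and let T_c^{−i} be its closing slot without user i. Define

$$\Lambda(t)=\sum_{c:\,T_c\le t}p_c,\qquad \Lambda_i(t)=\varepsilon+\sum_{c:\,T_c^{-i}\le t}p_c,$$

$$\varphi(t)=\frac1{(1+\Lambda(t-1))(1+\Lambda(t))}.$$

Define φ_i in the same way from Λ_i. Both φ and φ_i are nonincreasing, and φ_i does not depend on i's bid.

For each price, deleting a user removes at most one contract from those closed by slot t. Hence Λ ≤ Λ_i ≤ Λ + ε, and

$$\varphi/(1+\varepsilon)^2\ \le\ \varphi_i\ \le\ \varphi. \tag{2}$$

> **Mechanism 4: Add^Low.** Run each of the following branches with probability 1/2.
>
> **Branch A.** Draw k uniformly from {1, …, K}, where K = ⌈ε⁻³⌉. Exempt each user independently with probability 1/(k+1). Among the others, hold a sale with price 1/k and quorum k. When it closes, build, and serve exempt users for free from then on.
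>
> **Branch B.** Select at most one contract, choosing c in slot T_c with overall probability p_cφ(T_c). On selecting c, build, and give each present or future user i at most one of two labels:
>
> - *Offer*, with probability (1−ε)φ_i(T_c)/φ(T_c). She receives her outcome in the sale c.
> - *Free*, with probability ε. If slot T_c^{−i} is reached, then with probability φ_i(T_c^{−i})/φ(T_c) she is served for free from then on.

The selection can be made online, by comparing one uniform number with consecutive intervals of length p_cφ(T_c). Their total length up to slot t telescopes to 1 − 1/(1+Λ(t)) < 1. The other probabilities are valid by (2) and because T_c^{−i} ≥ T_c. Each offer probability lies in [1−3ε, 1−ε].

We draw the labels as follows. Each user gets a uniform number in [0,1). She is labeled *offer* if it is below her offer probability, and *free* if it is at least 1−ε. We choose n_c users who are p_c-ready in slot T_c and give them equally spaced numbers, with a common uniform shift modulo 1. All other numbers are independent.

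**PROPOSITION 4.** *Add^Low is admissible, truthful in expectation, and Ω(ε⁶)-competitive at every margin β ≥ 1 + 9ε.*

**PROOF.** *Admissibility.* Payments are affordable, and Branch A raises at least 1 when it builds. In Branch B, at most 3εn_c + 1 of the chosen users lack an offer. The revenue is therefore at least (1−3ε)(1+5ε) − ε³ ≥ 1.

*Truthfulness.* Branch A is truthful by Lemma 1. In Branch B, let u_{i,c} be user i's utility from the sale c. If she bids in slot s′_i, her expected utility is

$$\sum_c p_c\Big[(1-\varepsilon)\,\varphi_i(T_c)\,u_{i,c}+\varepsilon\,\varphi_i(T_c^{-i})\,r_i\big(\max(s'_i,T_c^{-i})\big)\Big],$$

where a term with an infinite closing slot is zero. Honesty maximizes each first term, by Lemma 1. Each second term depends on her bid only through s′_i, and is largest at s′_i = s_i.

*Utility.* Let p be the price in Definition 1, and let N ≥ β/p be the number of p-ready users in slot t_β.

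Suppose p > ε³. Then k = ⌈1/p⌉ is at most both K and N, and Branch A draws it with probability 1/K. Fix k of the ready users. With probability (k/(k+1))^k ≥ 1/e, none of them is exempt, and the sale closes by t_β. Each of them then has utility at least r_i(t_β) − 1/k, and every other user is exempt with probability 1/(k+1). Branch A thus yields expected utility at least (V−1)/(eK(K+1)).

Suppose p ≤ ε³, and round p down to q ∈ P. Every contract with price q and quorum at most N closes by t_β. For every user i, this gives

$$\Lambda_i(t_\beta)\ \ge\ \Lambda(t_\beta)\ \ge\ qN-(1+5\varepsilon)\ \ge\ \frac{1+9\varepsilon}{1+\varepsilon}-(1+5\varepsilon)\ \ge\ 2\varepsilon.$$

Telescoping again, the probability that Branch B serves her for free from t_β onward is at least

$$\varepsilon\Big(\frac1{1+\varepsilon}-\frac1{1+\Lambda_i(t_\beta)}\Big)\ \ge\ \frac{\varepsilon^2}{2}.$$

Branch B thus yields expected utility at least ε²V/2. □

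Propositions 1–4 prove the positive statements of Theorem 1.

## 6. A MECHANISM FOR SUBSTITUTABLE OPTIMIZATIONS

Now there are several optimizations, with costs C_j. User i has a private list J_i, which she may misreport. She gains v_i(t) if she has access to at least one member of J_i in slot t.

In this section the cloud must know m ≥ 2 and a bound D on the total cost of any list that can be bid. The choice D = Σ_j C_j is always valid. Scale D to 1.

> **Mechanism 5: Subst^Post.**
>
> 1. Give each user an independent price q_i. With probability 1/3 each, it is 0, it is 1, or it has density 1/(q ln m) on [1/m, 1].
> 2. Build j in the first slot T_j in which the prices q_i of the q_i-ready users listing j total at least 1.
> 3. If r_i(min_{j∈J_i} T_j) ≥ q_i, charge user i the amount q_i once, and grant her each listed optimization as soon as it is built.

Let τ_j be the first slot in which the users who have arrived and list j have total residual value at least (3 + 6 ln m)D.

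**PROPOSITION 5.** *Subst^Post is admissible and universally truthful. Each user's expected utility is at least r_i(min_{j∈J_i} τ_j)/9. Hence its expected total utility is at least 1/9 of that of any schedule that builds no j before τ_j.*

**PROOF.** *Admissibility.* Residual values are nonincreasing, so every user counted in slot T_j pays her price, which she can afford. Let P_i be user i's payment. Then

$$\sum_{j\text{ built}}C_j\ \le\ \sum_j C_j\sum_{i:\,j\in J_i}P_i\ \le\ \sum_iP_i.$$

*Truthfulness.* Fix the prices. Let σ be the first slot in which some member of J_i would be built if i listed J_i and were q_i-ready from s_i onward. No bid gives her useful access before σ, and any access costs q_i. As in Lemma 1, honesty attains max(0, r_i(σ) − q_i).

*Utility.* Fix j ∈ J_i with t = τ_j finite. If r_i(t) ≥ 2, the price q_i = 1 gives her utility at least r_i(t)/2, which suffices. Otherwise it is enough to show that the others alone cause j to be built by slot t with probability at least 1/3. This is because q_i = 0 with probability 1/3, independently.

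If another user listing j is 1-ready in slot t, she causes j to be built when her price is 1. If there is no such user, let Q be the sum of the others' prices counted for j in slot t. A user with residual value r < 1 contributes at least (r − 1/m)/(3 ln m) in expectation. Their residual values total at least 1 + 6 ln m, so μ = E[Q] ≥ 2. Also Var Q ≤ μ. Cantelli's inequality gives Pr[Q < 1] ≤ μ/(μ + μ²/4) ≤ 2/3. □

We do not claim that this ratio or this margin is optimal.

## 7. LIMITS OF TRUTHFUL MECHANISMS

We return to one optimization. Fix β ≥ 1 and ρ > 0. Suppose that for all m and z there is an admissible mechanism that is truthful in expectation and ρ-competitive at margin β. All o(1) terms refer to m, z → ∞.

### 7.1 Two Lemmas

Let g_i(v) be user i's expected utility when she arrives in slot 1 with values v and nobody else ever bids. Write 1_Z for the indicator of a set of slots Z, and e_t for the indicator of slot t.

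The first lemma shows that service promised to a lone user cannot also be offered to her cheaply when others arrive.

**LEMMA 3.** *Let v be zero from slot t onward, and fix bids of other users, all placed in slot t. Let ℓ be i's expected utility against these bids if she arrives in slot t with values e_t/2. Then*

$$g_i(v+e_t/2)-g_i(v)+\ell\ \le\ 1/2 .$$

*This holds without the assumption of competitiveness.*

**PROOF.** Suppose she arrives in slot 1 with values w and faces these bids. Let u(w) be her expected utility and x(w) her vector of service probabilities. Truthfulness makes u convex with subgradient x. Therefore

$$u(w+v)-u(w)=\int_0^1 v\cdot x(w+\lambda v)\,d\lambda .$$

The same formula holds for g_i. The two integrands agree, because v involves only slots before the others bid. Thus u − g_i takes the same value at w + v as at w.

Apply this with w = 0 and with w = e_t/2. We have u(0) = g_i(0) = 0. Also g_i(e_t/2) = 0, since this user cannot cover the cost alone. Hence

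$$u(v+e_t/2)-u(v)=g_i(v+e_t/2)-g_i(v)+u(e_t/2).$$

The left side is at most 1/2, since a user with values v can bid v + e_t/2. Finally, u(e_t/2) ≥ ℓ, since she can delay her bid. □

A lone user must nevertheless be promised substantial service. Suppose she spreads a total value of β+1 evenly over Z and is served in an expected fraction x of Z. The mechanism builds with probability at least x, so its expected total utility is at most βx. Since OPT_β = β, we get x ≥ ρ. Any user can make this bid and pay at most β+1, so

$$g_i(1_Z/2)\ \ge\ \rho|Z|/2-(\beta+1). \tag{3}$$

Put Δ_i(t) = g_i(1_{[1,t]}/2) − g_i(1_{[1,t−1]}/2). For a uniformly random slot t, inequality (3) gives

$$\mathbb E[\Delta_i(t)]\ \ge\ \rho/2-o(1). \tag{4}$$

We next add users who have much value but yield little revenue, using an equal-revenue distribution as in [4]. Let η = (ln m)^{−1/2}. A *crowd user* in slot t arrives in that slot and values only that slot. Her value w ∈ [η/m, η] is drawn independently, with Pr[w ≥ y] = η/(my) on this interval. Thus m·E[w] = η(1 + ln m) → ∞.

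We use two standard facts about a single buyer in a truthful-in-expectation, individually rational mechanism [13]. Her service probability is nondecreasing in her value, and her expected payment is at most max_y y·Pr[w ≥ y]. Consequently, *all crowd users together pay at most η in expectation*.

**LEMMA 4.** *Fix an integer n ≥ 1. Let a set S of n users arrive in slot t, each with values (β/n)e_t, and let all others be crowd users in slot t. Choose k ∉ S uniformly and raise her bid to η. Then k is served in slot t with probability at least ρ − o(1), uniformly in S and t.*

**PROOF.** Let y_k be this probability for a given k. Before any bid is raised, t_β = t and OPT_β ≥ Σ_{k∉S} w_k. By monotonicity and independence, the expected total utility is at most β + E[w]·Σ_k y_k. So the average of the y_k is at least ρ − β/((m−n)E[w]). □

### 7.2 The Three Bounds

**PROPOSITION 6.** *ρ ≤ (β−1)/(2β−1).*

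**PROOF.** Fix n and put p = β/n. Choose a slot t and a group of n+1 users uniformly at random. The members arrive in slot t with values p·e_t, and all others are crowd users in slot t. Let x be the probability that a uniformly chosen member is served in slot t.

A member could bid η instead. By Lemma 4, her expected utility is at least ρp − o(1), so her expected payment is at most p(x − ρ) + o(1). The mechanism builds with probability at least x. With γ = (n+1)p > 1, cost recovery gives x ≤ γ(x − ρ) + o(1), that is,

$$\gamma\rho\ \le\ (\gamma-1)x+o(1).$$

If the member's values were e_t/2, she could bid p and obtain expected utility at least x/2 − p. Averaging Lemma 3 and using (4) gives x ≤ 1 − ρ + 2p + o(1).

Let m, z → ∞, and then let n → ∞. We obtain βρ ≤ (β−1)(1−ρ), which is the claim. □

**PROPOSITION 7.** *If the mechanisms are universally truthful, then ρ ≤ √2 − 1.*

**PROOF.** Define Δ_i(t) separately for each outcome of the coins. Lemma 3 holds for each outcome, and (4) holds on average over outcomes.

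Choose t uniformly, and call user i *blocked* if Δ_i(t) > η. Let f be the fraction of blocked users. Since Δ_i(t) ≤ 1/2, inequality (4) gives E[f] ≥ ρ − o(1).

Choose distinct users i and k uniformly. Both are blocked with probability at least E[f²] − 1/m ≥ ρ² − o(1). Let both bid in slot t for that slot only, and let all others be crowd users in slot t.

Let E_k be the event that k is served in slot t when she bids η and i bids β. Define E_i symmetrically, with the same coins and crowd values. By Lemma 4 with n = 1, each event has probability at least ρ − o(1).

On E_k, Lemma 3 applies to k with ℓ ≥ 1/2 − η, so k is not blocked. The same holds for i on E_i. Hence

$$\Pr[E_i\cup E_k]\ \le\ 1-\rho^2+o(1).$$

Now consider the profile in which i and k both have value β. On E_i ∩ E_k, each can secure utility β − η by bidding η. By truthfulness, both are served and each pays at most η. The crowd must then pay at least 1 − 2η. By Markov's inequality, Pr[E_i ∩ E_k] ≤ η/(1−2η) = o(1).

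Adding the bounds on the union and the intersection gives 2ρ ≤ 1 − ρ² in the limit. □

**PROPOSITION 8.** *The mechanisms cannot all be deterministic.*

**PROOF.** Suppose they are, and put δ = (β+1)/m. For each slot t, consider the instance in which all users arrive in slot t with values δe_t. At least ρm of them are served in that slot. Hence some user i is served in these instances for a set Z of at least ρz slots.

For t ∈ Z, Lemma 3 applies with ℓ ≥ 1/2 − δ. Adding the slots of Z in increasing order gives g_i(1_Z/2) ≤ δ|Z|. Together with (3), this yields

$$\frac\rho2\ \le\ \frac{\beta+1}{m}+\frac{\beta+1}{\rho z},$$

which fails for large m and z. □

This completes the proof of Theorem 1.

## 8. RELATED WORK

The closest work is that of Upadhyaya, Balazinska and Suciu [15], from which we take the model and the use of residual values. We are not aware of an earlier mechanism for this model that combines dominant strategies and cost recovery with a constant utility guarantee.

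Offline cost sharing has been studied extensively. Add^On builds on the Shapley value mechanism of Moulin and Shenker [12]. Feigenbaum *et al.* [6] showed that optimal welfare cannot be approximated under truthfulness and budget balance. Much later work uses social cost instead [14], for which logarithmic factors are necessary [4] and achievable in broad settings [5, 7, 8]. In these works all users are present at the start.

Brenner and Schäfer [2] characterize group-strategyproof online cost sharing when decisions are made irrevocably on each arrival. Zhang *et al.* [16] study incentives to arrive early in cooperative cost-sharing games. Our users have private values for each slot and also control when they bid.

Devanur, Sivan and Syrgkanis [3] prove that deterministic truthful auctions with online supply and multi-parameter bidders admit no finite welfare approximation. Lemma 3 exploits the same tension: early allocations cannot depend on later events, yet they must remain optimal for the bidder.

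The single-price revenue in Definition 1 and the use of a sample to set prices come from competitive auctions [9]. Mazorra [10] studies the limits of cost sharing when users can create multiple identities.

## 9. CONCLUSIONS

For additive optimizations, model-free truthfulness can be strengthened to truthfulness against every future, while recovering the cost and securing a constant fraction of OPT_β. This requires randomization. Under truthfulness in expectation it is possible exactly when β > 1. The optimal limiting fractions are 1/2 in expectation and √2 − 1 under universal truthfulness.

Our mechanisms do not outperform Add^On on every instance, and Proposition 3 needs a large constant margin. We also do not treat bid revisions or multiple identities, both of which [15] discusses. The exact ratios for fixed β > 1, and the best guarantee for substitutable optimizations, remain open.
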